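\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\setlist{leftmargin=*}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rr}{\mathbb R}
\newcommand{\calL}{\mathcal L}
\newcommand{\calA}{\mathcal A}
\newcommand{\calD}{\mathcal D}
\newcommand{\calK}{\mathcal K}
\newcommand{\calN}{\mathcal N}
\newcommand{\ee}{\mathbf e}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\title{Instability and Lower Bounds for Regularized Gauss-Newton\\ on Two-Layer Neural Networks}
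\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized generalized Gauss-Newton (GGN) method of Adeoye, Petersen and Bemporad trains a two-layer network with an $\ell_1$ penalty smoothed at scale $\mu$, and takes its learning rate from the self-concordance constant $M_g$ of the penalty. We determine how far its guarantees can be strengthened. For ReLU, leaky ReLU and linear networks of any width, for all inputs, almost all labels and all small $\mu$, the method almost surely does not converge to any nonzero network. The threshold for stability is $M_g\asymp\mu^{-1}$, whereas the proposed constant is of order $\mu^{-0.7}$. For smooth activations, a nondegenerate minimizer is stable exactly when the Jacobian of the pruned network is injective. No learning rate rule removes the underlying obstruction. Even with momentum and step sizes chosen in hindsight, GGN can need $\Omega(\mu^{-1}\log(1/\epsilon))$ iterations near a minimizer where gradient descent needs $O(\mu^{-1/2}\log(1/\epsilon))$. For the log-cosh smoothing, the lower bound is exponential in $1/\mu$. A change of one diagonal matrix restores local convergence with any constant learning rate below one for piecewise linear activations.
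\end{abstract}

\section{Introduction}
The generalized Gauss-Newton (GGN) method \cite{schraudolph} discards the part of the Hessian that is proportional to the residual. Its classical local theory is therefore most favorable when the residual is small \cite{dennis}. Overparameterized neural networks (NNs) can fit their data, and fast convergence of the training loss has been proved for Gauss-Newton and related methods in several such regimes \cite{zhang,arbel,cayci,riedl}. In these results, any regularization damps the preconditioner and leaves the objective unchanged.

Adeoye, Petersen and Bemporad \cite{apb} instead put a penalty in the objective. Their method, GGN-SCORE, builds on \cite{score,smoothing}. It adds the Hessian of a generalized self-concordant \cite{sun} smoothing of the $\ell_1$-norm to the GGN matrix, and computes the learning rate from the penalty alone. They prove a one-step estimate for the objective. They also prove a linear rate for the network outputs that depends only on a user-chosen constant $\bar\alpha$, provided that certain inequalities hold along the trajectory. This leaves two questions. Does the method solve the regularized problem? And can some choice of learning rates give a rate that is independent of the smoothing?

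The known negative results for Gauss-Newton do not settle either question. Mascarenhas \cite{mascarenhas} constructs a problem on which it diverges under exact line search. For rank-deficient problems, a local analysis is given in \cite{eriksson}. Pes and Rodriguez \cite{pes} explain, and show numerically, that the curvature discarded along the kernel of the Jacobian can prevent the minimal-norm variant from converging. Their observation is the closest precedent for our mechanism. The closest lower bound is that of Liu et al.\ \cite{liu}, who construct a logistic problem on which Gauss-Newton with non-increasing step sizes is polynomially slower than an Adam-type method. The oracle bounds of Yudin and Gasnikov \cite{yudin} hold for a class that includes gradient descent (GD), so they do not separate it from GGN.

In this paper, we answer both questions negatively. Along a direction that rescales a neuron, the discarded term can exceed the retained matrix by a factor of order $\mu^{-2}$, however small the residual. Theorem~\ref{thm:generic} shows that this happens at every nonzero stationary point for almost every data set, and deduces almost sure non-convergence with a threshold that is sharp up to constants. Theorem~\ref{thm:smooth} gives the stability criterion for smooth activations. Theorem~\ref{thm:lower} is a lower bound for arbitrary bounded step sizes and momentum, which separates GGN from GD quadratically or exponentially, depending on the smoothing.

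Several tools are borrowed. The constraints that rescaling symmetry puts on gradients and Hessians are well known \cite{kunin}. The passage from instability to almost sure avoidance follows \cite{lee}; see \cite{cheridito,craciun} for GD on ReLU networks. We add a counting argument for orbits that switch activation patterns forever. Lemma~\ref{lem:gap} combines generic strict complementarity, in the spirit of \cite{dil}, with an argument familiar from limits of central paths \cite{guler}. The Chebyshev argument in Theorem~\ref{thm:lower} is classical \cite{young,nemirovsky}, and our contribution there is the network that realizes the hard spectrum.

\subsection{Notation}
We write $[m]\triangleq\{1,\dots,m\}$, $\ee_j$ for the coordinate vectors, $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{z}_B^2\triangleq z^\top Bz$ for $B\succ0$. Scalar functions act entrywise on vectors, and $F'$ is the derivative of a map $F$. The terms ``null'' and ``almost every'' refer to Lebesgue measure. A fixed point is \emph{attracting} if every orbit that starts close enough converges to it at a linear rate. It is \emph{unstable} if it is not Lyapunov stable.

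\section{GGN with a Smoothed $\ell_1$ Penalty}\label{sec:setting}
Let $X\in\rr^{m\times n_0}$ have rows $x_j^\top$, and let $y\in\rr^m$. The parameter $\theta\in\rr^p$, $p=n(n_0+1)$, consists of $n$ neurons $(u_i,v_i)\in\rr^{n_0}\times\rr$. For $\kappa,\tau>0$, the outputs and the objective are
\begin{equation}\label{eq:problem}
\Phi(\theta)\triangleq\kappa\sum_{i=1}^n v_i\varrho(Xu_i),\qquad
\calL(\theta)\triangleq\underbrace{\frac1{2m}\norm{\Phi(\theta)-y}^2}_{\hat R(\theta)}+\underbrace{\tau\sum_{k=1}^p\psi(\theta_k)}_{g(\theta)}.
\end{equation}
We assume the following throughout.
\begin{enumerate}[label=\textbf{G.\arabic*},ref=G.\arabic*]
\item The function $\psi$ is even and $\mathcal C^3$, $\psi(0)=0$, and $\psi''$ is positive and non-increasing on $[0,\infty)$.\label{ass:g}
\end{enumerate}
Put $\omega(a)\triangleq\psi'(a)/a$, with $\omega(0)\triangleq\psi''(0)$, and $\chi\triangleq\omega/\psi''$. Since $\omega(a)$ is the mean of $\psi''$ on $[0,a]$, it is non-increasing in $|a|$ and $\psi''\le\omega\le\psi''(0)$. The penalty used in \cite{apb} simplifies to the pseudo-Huber function
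\begin{equation}\label{eq:huber}
\psi(a)=s(a)-\mu,\quad s(a)\triangleq\sqrt{\mu^2+a^2},\qquad
\psi'=\frac as,\quad\psi''=\frac{\mu^2}{s^3},\quad\chi=1+\frac{a^2}{\mu^2}.
\end{equation}
Another generalized self-concordant smoothing is $\psi(a)=\mu\log\cosh(a/\mu)$, for which $\chi(a)=\sinh(2a/\mu)/(2a/\mu)$.

Let $J$ be the Jacobian of $\Phi$, $e\triangleq(\Phi-y)/m$ and $H\triangleq\nabla^2g$. Then $\nabla^2\calL=B+S$, where
\[
B\triangleq\tfrac1mJ^\top J+H,\qquad S\triangleq\textstyle\sum_je_j\nabla^2\Phi_j.
\]
Written without augmented matrices, GGN-SCORE is
\begin{equation}\label{eq:ggn}
\theta_{t+1}=\theta_t-\alpha(\theta_t)B(\theta_t)^{-1}\nabla\calL(\theta_t),\qquad
\alpha\triangleq\frac{\bar\alpha}{1+M_g\eta},\qquad\eta\triangleq\norm{\nabla g}_{H^{-1}}.
\end{equation}
For \eqref{eq:huber}, the choice in \cite{apb} is $M_g=2\mu^{-0.7}p^{0.2}$, and
\begin{equation}\label{eq:eta}
\eta^2=\tau\mu^{-2}\textstyle\sum_k\theta_k^2\,s(\theta_k).
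\end{equation}
At a stationary point, the update has derivative $I-\alpha G$, where $G\triangleq B^{-1}\nabla^2\calL$. The matrix $G$ is self-adjoint for $\norm{\cdot}_B$, with Rayleigh quotient $1+\xi^\top S\xi/\xi^\top B\xi$.

\paragraph{One neuron and one sample.}
Suppose that a sample $x=b\,\ee_1$ is served by one neuron $u=a\ee_1$, $v=a$, where $a,b>0$ and $\varrho(z)=z$ near $z=ab$. Give it the label
\begin{equation}\label{eq:label}
y=\kappa ba^2+\frac{m\tau\omega(a)}{\kappa b}.
\end{equation}
Then $(a,a)$ is a stationary point of $\frac1{2m}(\kappa buv-y)^2+\tau\psi(u)+\tau\psi(v)$. In these two coordinates,
\begin{equation}\label{eq:block}
B=q\begin{pmatrix}1&1\\1&1\end{pmatrix}+\tau\psi''(a)I,\qquad
S=-\tau\omega(a)\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad q\triangleq\frac{\kappa^2a^2b^2}m.
\end{equation}
The rescaling direction $(1,-1)$ is thus an eigenvector of $G$ with eigenvalue $1+\chi(a)$. Letting $\tau\to0$ makes the residual vanish and leaves this eigenvalue unchanged.

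\subsection{Piecewise Linear Activations}
Our first result concerns the following activations.
\begin{enumerate}[label=\textbf{A.\arabic*},ref=A.\arabic*]
\item $\varrho(z)=\max\{z,\gamma z\}$ for some $\gamma\in[0,1]$.\label{ass:a}
\end{enumerate}
The identity ($\gamma=1$) is covered by the theory in \cite{apb}, and ReLU ($\gamma=0$) is used in the MNIST experiments there. A \emph{pattern} $D=(D_1,\dots,D_n)$ is a tuple of $m\times m$ diagonal matrices with diagonal entries in $\{\gamma,1\}$. It defines $A_i\triangleq\kappa D_iX$, the smooth model $\Phi_D(\theta)\triangleq\sum_iv_iA_iu_i$ and its objective $\calL_D$. We write $F_D$ for the update map \eqref{eq:ggn} of this model.

We call $D$ \emph{compatible} with $\theta$ if $D_iXu_i=\varrho(Xu_i)$ for all $i$. This is a closed condition on $\theta$. The method is $\theta_{t+1}=F_D(\theta_t)$ for some $D$ compatible with $\theta_t$, and our results hold however ties are broken. We call $(\theta,D)$ a \emph{stationary pair} if $\nabla\calL_D(\theta)=0$. At such a pair, $J,e,B,S$ and $G$ refer to $\calL_D$.

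\begin{definition}
A point $\theta^*\ne0$ is a regular minimizer if all patterns $D$ compatible with it give the same Jacobian at $\theta^*$ and satisfy $\nabla\calL_D(\theta^*)=0$ and $\nabla^2\calL_D(\theta^*)\succ0$.
\end{definition}

\section{Theoretical Results}
All proofs are in Appendix~\ref{app:main}. We begin with the learning rate in \eqref{eq:ggn}.

\begin{theorem}\label{thm:generic}
Suppose that \ref{ass:a} holds and that $\psi$ is given by \eqref{eq:huber}. Fix any $X$, $n$, $\kappa$, $\tau$ and a compact interval $\mathcal I\subset(0,1)$. For almost every $y\in\rr^m$, there are $\mu_0,c,C>0$ such that the following hold for all $\mu\in(0,\mu_0)$.
\begin{enumerate}[label=\textbf{P.\arabic*},ref=P.\arabic*]
\item At every stationary pair with $\theta\ne0$, we have $c\mu^{-2}\le\lambda_{\max}(G)\le C\mu^{-2}$ and $\lambda_{\min}(G)\le1$.\label{p:spec}
\item If $0\le M_g\le c/\mu$ and $\bar\alpha\in\mathcal I$, then for almost every $\theta_0$ the iterates either fail to converge or converge to $0$.\label{p:noconv}
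\item If $0\le M_g\le c/\mu$ and $0$ is not a global minimizer of $\calL$, then for all but finitely many $\bar\alpha\in\mathcal I$ there is $\epsilon_0>0$ such that\label{p:floor}
\[
\limsup_{t\to\infty}\calL(\theta_t)\ge\min\calL+\epsilon_0\qquad\text{for almost every }\theta_0.
\]
\item If $M_g\ge C/\mu$ and $\bar\alpha\in\mathcal I$, then every regular minimizer is attracting, but the derivative of the update there has an eigenvalue of at least $1-\mu^2/c$.\label{p:stable}
\end{enumerate}
\end{theorem}

For a smoothing kernel of order $\nu\in(2,3]$, the constant supplied by \cite[Proposition 2]{smoothing} is $M_g\propto\mu^{\nu/2-2}=o(1/\mu)$. So \ref{p:noconv} and \ref{p:floor} apply to all these choices, including that of \cite{apb}. They hold with probability one under Gaussian initialization and any label noise that has a density.

A smooth activation need not have a rescaling symmetry. The outcome then depends on whether the network is still overparameterized after its zero weights are removed. We call $\bar\theta\ne0$, with support $\calA$, a \emph{nondegenerate minimizer} of $\hat R+\tau\norm{\cdot}_1$ if
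\[
\partial_k\hat R(\bar\theta)=-\tau\sgn\bar\theta_k\ \ (k\in\calA),\qquad
|\partial_k\hat R(\bar\theta)|<\tau\ \ (k\notin\calA),\qquad
\nabla^2_{\calA\calA}\hat R(\bar\theta)\succ0.
\]

\begin{theorem}\label{thm:smooth}
Let $\Phi\colon\rr^p\to\rr^m$ be any $\mathcal C^2$ model and let $\bar\theta$ be a nondegenerate minimizer. Let $\psi$ be given by \eqref{eq:huber}, $\bar\alpha\in(0,1]$, and $M_g=M_0\mu^{-\beta}$ with $M_0>0$ and $0\le\beta<1$. For all small $\mu$, $\calL$ has a strict local minimizer $\theta_\mu=\bar\theta+O(\mu)$, at which the following hold.
\begin{enumerate}[(i)]
\item If the columns of $J(\bar\theta)$ indexed by $\calA$ are linearly independent, then $\lambda_{\max}(G)=O(1)$ and $\theta_\mu$ is attracting for \eqref{eq:ggn}.
\item Otherwise, $\lambda_{\max}(G)=\Theta(\mu^{-2})$ and $\theta_\mu$ is unstable for \eqref{eq:ggn}.
\end{enumerate}
\end{theorem}

Case (ii) holds whenever there are more nonzero weights than samples. Section~\ref{sec:examples} gives an instance with the SiLU activation used in \cite{apb}.

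We next allow any learning rates and any momentum. Consider
\begin{equation}\label{eq:class}
\theta_{t+1}=\theta_t-\sum_{l=0}^t\alpha_{tl}\,B(\theta_l)^{-1}\nabla\calL(\theta_l),\qquad|\alpha_{tl}|\le\alpha_{\max},
\end{equation}
where the coefficients may be chosen with full knowledge of the problem and of $\theta_0$. For a bound $R$ on the weights, put $K\triangleq\max_{0\le a\le R}\chi(a)$. Assume that $K>2$, and let $a_0$ be the smallest positive solution of $\chi(a)=2$. For \eqref{eq:huber}, $K=1+R^2/\mu^2$ and $a_0=\mu$. We use a smoothed ReLU, which satisfies the activation assumption of \cite{apb}.
\begin{enumerate}[label=\textbf{A.\arabic*},ref=A.\arabic*,start=2]
\item $\varrho$ is $\mathcal C^\infty$, $\varrho(z)=0$ for $z\le0$, and $\varrho(z)=z$ for $z\ge a_0/2$.\label{ass:a2}
\end{enumerate}

\begin{theorem}\label{thm:lower}
Suppose that \ref{ass:g} and \ref{ass:a2} hold. Let $T\ge1$, $m=n_0=T+1\le n$, $\kappa>0$ and $0<\tau\le\tau_0\triangleq\kappa^2a_0^2/(2m\psi''(0))$. There are data with $\norm{x_j}\le1$, a local minimizer $\theta^*$ with $\norm{\theta^*}_\infty\le R$ and $\nabla^2\calL(\theta^*)\succ0$, and a vector $\xi\ne0$ with the following properties.
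\begin{enumerate}[(i)]
\item For every $\alpha_{\max}$ and all sufficiently small $r>0$, every sequence \eqref{eq:class} with $\theta_0=\theta^*+r\xi$ satisfies
\[
\min_{t\le T}\frac{\calL(\theta_t)-\calL(\theta^*)}{\calL(\theta_0)-\calL(\theta^*)}\ge\rho^{2T},\qquad
\rho\triangleq\frac{\sqrt{K+1}-\sqrt3}{\sqrt{K+1}+\sqrt3}.
\]
\item The spectrum of $G(\theta^*)$ lies in $[3/4,K+1]$. If $\tau=\tau_0$, then $\nabla^2\calL(\theta^*)$ has condition number at most $4\psi''(0)/\omega(R)$.
\end{enumerate}
\end{theorem}

By (i), for large $K$, reducing the gap by a factor $\epsilon$ takes $\Omega(\sqrt K\log(1/\epsilon))$ GGN iterations in the worst case. Conversely, suppose that a preconditioned Hessian has condition number $k$. Close enough to the minimizer, $O(k\log(1/\epsilon))$ iterations then suffice with a constant step, and $O(\sqrt k\log(1/\epsilon))$ with Chebyshev steps \cite{young}. So (ii) shows that the lower bound is tight on these instances, and it gives the GD rows of Table~\ref{tab:rates}. With $\mu=n^{-1/2}$, as in the figures of \cite{apb}, and $R=1$, the bound is $\Omega(\sqrt n\log(1/\epsilon))$ for fixed $\epsilon$ and large $n$. It therefore grows with the width.

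\begin{table}[h]
\centering
\caption{Local iteration counts on the instances of Theorem~\ref{thm:lower} with $\tau=\tau_0$, as $R/\mu\to\infty$. A factor $\log(1/\epsilon)$ is omitted.}\label{tab:rates}
\medskip
\begin{tabular}{lcc}
\toprule
Method&Pseudo-Huber&Log-cosh\\
\midrule
GGN, best steps and momentum&$\Theta(R/\mu)$&$\Theta\big(\sqrt{\mu/R}\,\exp(R/\mu)\big)$\\
GD, constant step&$O(R/\mu)$&$O(R/\mu)$\\
GD, Chebyshev steps&$O(\sqrt{R/\mu})$&$O(\sqrt{R/\mu})$\\
Modified GGN \eqref{eq:repair}, constant step&$O(1)$&$O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}\label{rem:variants}
The proof gives two variants of (i). If the coefficients in \eqref{eq:class} are fixed in advance, the bound already holds on a problem with one sample and one neuron. If the network may have $m$ outputs, it holds with the identity activation and with $\theta^*$ a \emph{global} minimizer.
\end{remark}

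The separation from GD persists for every smoothing kernel of this type.

\begin{proposition}\label{prop:kernel}
Let $\psi(a)=\mu h(a/\mu)$, where $h$ satisfies \ref{ass:g} and $h(a)-|a|$ is bounded. As $R/\mu\to\infty$, we have $\psi''(0)/\omega(R)=O(R/\mu)$, whereas $K/(R/\mu)\to\infty$.
\end{proposition}

The obstruction can be removed by changing the matrix. Replace $H$ by $\tau W$, where $W\triangleq\diag(\omega(\theta_k))$, and iterate
\begin{equation}\label{eq:repair}
\theta_{t+1}=\theta_t-\alpha\tilde B(\theta_t)^{-1}\nabla\calL(\theta_t),\qquad\tilde B\triangleq\tfrac1mJ^\top J+\tau W.
\end{equation}
The cost per step is unchanged. These are the familiar weights of iteratively reweighted least squares \cite{vogel,daubechies}. We show that they also dominate the discarded term $S$.

\begin{proposition}\label{prop:repair}
Under \ref{ass:g} and \ref{ass:a}, for any data, the spectrum of $\tilde B^{-1}\nabla^2\calL_D$ at a regular minimizer lies in $(0,2]$ for every compatible $D$. Every regular minimizer is attracting for \eqref{eq:repair} with any $\alpha\in(0,1)$. On the instances of Theorem~\ref{thm:lower}, the spectrum of $\tilde B^{-1}\nabla^2\calL$ at $\theta^*$ lies in $[3/5,2]$.
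\end{proposition}

\begin{remark}
Theorem~1 of \cite{apb} is conditional on the trajectory, and its rate concerns the outputs. Our results do not contradict it. They show that it cannot be strengthened to convergence for problem \eqref{eq:problem}, or to a rate for the objective that is uniform in $\mu$. They also have limits. The constants in Theorem~\ref{thm:generic} depend on the data and the width, and $\epsilon_0$ may depend on $\mu$, $M_g$ and $\bar\alpha$ as well. Theorem~\ref{thm:lower} is local. Neither theorem concerns the early phase of training or the test error.
\end{remark}

\section{Examples}\label{sec:examples}
\paragraph{The published hyperparameters.}
The instability does not require extreme values of $\mu$. Take the values $n=500$, $n_0=20$, $\kappa=\mu=n^{-1/2}$, $\tau=10^{-4}$ and $\bar\alpha=0.95$ from \cite{apb}.\footnote{We follow the figure captions of \cite{apb}. Its text also mentions $\mu=1/\kappa$, which would make the penalty nearly quadratic at these weights.} Use ReLU, one sample $x=\ee_1$, and one nonzero neuron with $a=n^{1/4}$, so that \eqref{eq:label} gives $y\approx1.0005$. This point is a global minimizer by Lemma~\ref{lem:global}. Evaluating \eqref{eq:ggn}, \eqref{eq:eta} and \eqref{eq:block} gives
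\[
1+\chi(a)=2+n^{3/2}\approx11182,\qquad\eta\approx3.25,\qquad M_g\approx112,\qquad\alpha\approx0.0026.
\]
Each step thus multiplies a small error in the rescaling direction by about $-28$, although the relative residual is below $0.05\%$.

\paragraph{SiLU and $\tanh$.}
Let $\varrho\in\mathcal C^2$ with $\varrho(0)=0$, and let $m=n_0=1$ and $x=1$. Choose $u>0$ at which $\varrho>0$, $\varrho'>0$ and $2\varrho'^2>\varrho\varrho''$. Every large $u$ works for SiLU, and every $u>0$ works for $\tanh$. Put $v=\varrho/\varrho'$ and $y=\kappa v\varrho+\tau/(\kappa\varrho)$, and set the other neurons to zero. Then $\partial_u\hat R=\partial_v\hat R=-\tau$, and the other partial derivatives vanish. On the support, $J=\kappa\varrho\,(1,1)$, while $S$ is proportional to $\tau$ and its quadratic form at $(1,-1)$ equals $\tau(2\varrho'^2-\varrho\varrho'')/(\varrho\varrho')>0$. For small $\tau$, this point is therefore a nondegenerate minimizer in case (ii) of Theorem~\ref{thm:smooth}.

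\section{Conclusion}
With an explicit penalty, a small residual does not make GGN close to Newton's method. Along the rescaling of a neuron, the Hessian can exceed the GGN matrix by the factor $1+\chi$, which is large for accurate smoothings of the $\ell_1$-norm. We showed that this makes GGN-SCORE generically non-convergent for small $\mu$ on piecewise linear networks, and that it can make GGN slower than GD under every learning rate rule. Reweighting the penalty restores local convergence. Global convergence of the reweighted method, and the size of the gap $\epsilon_0$, remain open.

\appendix
\section{Preliminary results}
\subsection{Stationary pairs}
Assume \ref{ass:a} and put $w_i\triangleq-A_i^\top e/\tau$. A pair $(\theta,D)$ is stationary exactly when
\begin{equation}\label{eq:stat}
\psi'(u_i)=v_iw_i,\qquad\psi'(v_i)=\ip{w_i}{u_i}\qquad(i\in[n]).
\end{equation}
These equations imply the balance identity
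\begin{equation}\label{eq:balance}
\ip{u_i}{\psi'(u_i)}=v_i\psi'(v_i),
\end{equation}
so $u_i=0$ if and only if $v_i=0$. For a vector $\xi$ with neuron components $(\hat u_i,\hat v_i)$,
\begin{equation}\label{eq:JS}
J\xi=\sum_iA_i(v_i\hat u_i+\hat v_iu_i),\qquad\xi^\top S\xi=-2\tau\sum_i\hat v_i\ip{w_i}{\hat u_i}.
\end{equation}
Thus $S$ is block diagonal, and its $i$-th block $S_i$ has extreme eigenvalues $\pm\tau\norm{w_i}$. The columns of $J$ that belong to a zero neuron vanish.

In Lemmas~\ref{lem:apriori}--\ref{lem:gap}, $\psi$ is given by \eqref{eq:huber}. The letters $c,C$ denote positive constants that do not depend on $\mu$ or on the pair, and may change from line to line.

\begin{lemma}\label{lem:apriori}
For every $y$ and all small $\mu$, every stationary pair satisfies $\norm{\theta},\norm e,\norm{w_i}\le C$. Every nonzero neuron of such a pair has $|v_i|\ge c$.
\end{lemma}
\begin{proof}
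By \eqref{eq:stat},
\[
0\le\tau\sum_iv_i\psi'(v_i)=\tfrac1m\ip{y-\Phi_D}{\Phi_D}\le\tfrac1{4m}\norm y^2.
\]
The left inequality gives $\norm{y-\Phi_D}\le\norm y$, which bounds $e$ and $w_i$. Since $|a|-\mu\le a\psi'(a)\le|a|$, the right inequality and \eqref{eq:balance} bound $\theta$.

If $v_i\ne0$, substitute $u_{ik}=s(u_{ik})v_iw_{ik}$ into the second equation of \eqref{eq:stat}. This gives $1=s(v_i)\sum_ks(u_{ik})w_{ik}^2\le Cs(v_i)$. Hence $|v_i|\ge1/C-\mu$.
\end{proof}

\subsection{Generic labels}
We use the following facts \cite[\S2.8 and \S9.3]{bcr}. Let $f$ be a continuous semialgebraic map on a semialgebraic set $Z$. Then $\dim f(Z)\le\dim Z$. If all fibers have dimension at most $d$, then $\dim Z\le\dim f(Z)+d$. The points with an infinite fiber form a semialgebraic set of dimension less than $\dim Z$. A semialgebraic subset of $\rr^k$ is null exactly when its dimension is less than $k$, and for $k=1$ it is then finite.

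Let $\mathfrak U$ be the finite family of subspaces $\{u:x_j^\top u=0\text{ for all }j\in\mathcal J\}$, $\mathcal J\subseteq[m]$. Call $\theta$ \emph{critical} if it is a critical point of the restriction of some $\calL_D$ to some subspace $\prod_i(U_i\times\rr)$ with $U_i\in\mathfrak U$. Stationary pairs give critical points. So do local minimizers of $\calL$: define $U_i$ by the vanishing preactivations of neuron $i$, so that locally $\calL=\calL_D$ on that subspace.

\begin{lemma}\label{lem:generic}
For almost every $y$, the following hold for all but finitely many $\mu>0$.
\begin{enumerate}[(i)]
\item There are finitely many critical points.
\item If $(\theta,D)$ and $(\theta,\tilde D)$ are stationary and both patterns are compatible with $\theta$, then $A_i=\tilde A_i$ for every nonzero neuron $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\mu$, $w\in\rr^{n_0}$ and $U\in\mathfrak U$, with orthogonal projector $\Pi$. We first show that
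\begin{equation}\label{eq:restricted}
\Pi\psi'(u)=v\,\Pi w,\qquad\psi'(v)=\ip wu,\qquad(u,v)\in U\times\rr,
\end{equation}
has finitely many solutions. Every solution satisfies \eqref{eq:balance}. If $\Pi w=0$, then $v=0$ and $u=0$. Otherwise $|v|\le\sqrt{n_0}/\norm{\Pi w}$ and \eqref{eq:balance} bounds $u$, so the solution set is compact.

The map $u\mapsto\Pi\psi'(u)$ is the gradient of an analytic function on $U$ with positive definite Hessian. It is therefore an analytic diffeomorphism onto an open convex subset of $U$ \cite[Theorem 26.5]{rockafellar}. So the first equation defines an analytic curve $u(v)$ on an open interval. The zeros of the analytic function $\psi'(v)-\ip w{u(v)}$ form a compact subset of this interval. The function is thus not identically zero, and its zeros are finite in number.

Now fix $D$, the $U_i$ and a subspace $E\subseteq\rr^m$. Let $Z_E$ be the set of triples $(\mu,e,\theta)$ with $\mu>0$ and $e\in E$ such that each neuron solves \eqref{eq:restricted} with $w=-A_i^\top e/\tau$ and $U=U_i$. This set is semialgebraic and has finite fibers over $(\mu,e)$, so $\dim Z_E\le1+\dim E$. The labels are recovered by the map $f(\mu,e,\theta)\triangleq(\mu,\Phi_D(\theta)-me)$.

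For $E=\rr^m$, discard the points $(\mu,y)$ with an infinite fiber under $f$. For each proper subspace of the form $E=\ker(A_i-\tilde A_i)^\top$, discard $f(Z_E)$. There are finitely many choices in all, so the discarded set is a null semialgebraic subset of $\rr^{m+1}$. By Fubini's theorem, its section at almost every $y$ is null, and hence finite.

Outside the discarded set, (i) holds. In (ii), both pairs have the same $e$, and \eqref{eq:stat} with $v_i\ne0$ gives $(A_i-\tilde A_i)^\top e=0$. This forces $A_i=\tilde A_i$.
\end{proof}

The next lemma excludes weights of intermediate size. It is what gives the exact exponent in \ref{p:spec}.

\begin{lemma}\label{lem:gap}
For almost every $y$ there are $c,C>0$ such that, for all small $\mu$, each coordinate of each stationary pair satisfies $|\theta_k|\le C\mu$ or $|\theta_k|\ge c$.
\end{lemma}
\begin{proof}
We first define the exceptional labels. Choose a pattern, a set $\calN\subseteq[n]$, nonempty sets $\calK_i\subseteq[n_0]$ for $i\in\calN$, and signed columns $f_{ik}=\pm A_i\ee_k$ for $k\in\calK_i$. Let
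\[
V\triangleq\operatorname{span}\{f_{ik}-f_{il}:i\in\calN,\ k,l\in\calK_i\}.
\]
For $e\in V^\perp$, the number $\phi_i(e)\triangleq\ip{f_{ik}}e$ does not depend on $k\in\calK_i$. When all $\phi_i(e)$ are nonzero, define the polytope
\[
P(e)\triangleq\sum_{i\in\calN}\frac{\tau^2}{\phi_i(e)^2}\conv\{f_{ik}:k\in\calK_i\}.
\]
Its affine hull is a translate of $V$. The pairs $(e,z)$ with $z$ in the relative boundary of $P(e)$ therefore form a semialgebraic set of dimension at most $\dim V^\perp+\dim V-1=m-1$. The corresponding labels $y=z-me$ form a null set. We exclude this set for each of the finitely many choices.

Suppose that the lemma fails for a remaining $y$. Then there is a sequence of stationary pairs, with $\mu\to0$, in which some coordinate tends to zero while its ratio to $\mu$ tends to infinity in absolute value. By Lemma~\ref{lem:apriori}, we can pass to a subsequence on which this coordinate, the pattern and the set $\calN$ of nonzero neurons are fixed, and
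\[
\theta\to\bar\theta,\qquad e\to\bar e,\qquad\psi'(u_{ik})\to\sigma_{ik}\in[-1,1].
\]
For $i\in\calN$, Lemma~\ref{lem:apriori} and \eqref{eq:balance} give $\norm{\bar u_i}_1=|\bar v_i|>0$. Put $\calK_i\triangleq\{k:|\sigma_{ik}|=1\}$. This set contains the support of $\bar u_i$, on which $\sigma_{ik}=\sgn\bar u_{ik}$. The offending coordinate must be some $u_{ik}$ with $i\in\calN$, $k\in\calK_i$ and $\bar u_{ik}=0$.

Put $f_{ik}\triangleq\sgn(\bar v_i)\sigma_{ik}A_i\ee_k$. Far enough along the sequence, \eqref{eq:stat} gives
\begin{equation}\label{eq:fe}
\ip{f_{ik}}e=-\tau\,|\psi'(u_{ik})|/|v_i|\qquad(i\in\calN,\ k\in\calK_i).
\end{equation}
In the limit, $\bar e\in V^\perp$ and $\phi_i(\bar e)=-\tau/|\bar v_i|$. The numbers $\pi_{ik}\triangleq|\bar u_{ik}|/|\bar v_i|$ form a probability vector on each $\calK_i$, and
\[
y+m\bar e=\Phi_D(\bar\theta)=\sum_{i\in\calN}\bar v_i^2\sum_{k\in\calK_i}\pi_{ik}f_{ik}\in P(\bar e).
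\]
By the choice of $y$, this point is in the relative interior of $P(\bar e)$. Relative interiors commute with linear maps \cite[Theorem 6.6]{rockafellar}, so the point has another representation with strictly positive probability vectors $\pi_i^\circ$. Put $\zeta_{ik}\triangleq\bar v_i^2(\pi^\circ_{ik}-\pi_{ik})$. Then
\[
\sum_{i,k}\zeta_{ik}f_{ik}=0,\qquad\sum_k\zeta_{ik}=0\ \text{ for each }i,\qquad\zeta_{ik}>0\ \text{ if }\bar u_{ik}=0.
\]
Take the inner product of the first identity with $e$, and use \eqref{eq:fe} and the second identity. This gives $\sum_{i,k}\zeta_{ik}(1-|\psi'(u_{ik})|)/|v_i|=0$. Since $1-|\psi'(a)|=\mu^2/\big(s(a)(s(a)+|a|)\big)$, we obtain
\[
\sum_{i\in\calN}\sum_{k\in\calK_i}\frac{\zeta_{ik}}{|v_i|\,s(u_{ik})\,(s(u_{ik})+|u_{ik}|)}=0.
\]
The terms with $\bar u_{ik}\ne0$ stay bounded. The terms with $\bar u_{ik}=0$ tend to $+\infty$, and there is at least one of them. This is a contradiction.
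\end{proof}

\subsection{Escape under switching}
\begin{lemma}\label{lem:escape}
Let at most $N$ maps $F_l$ be $\mathcal C^1$ near a common fixed point $\theta^*$. Suppose that $\rr^p=E\oplus E^\perp$ for some inner product, where $E\ne\{0\}$ and both summands are invariant under every $F_l'(\theta^*)$. Suppose that, in the associated norm, $\norm{F_l'(\theta^*)z}\ge\Lambda\norm z$ on $E$ and $\norm{F_l'(\theta^*)z}\le\Lambda'\norm z$ on $E^\perp$, where $\Lambda'<\Lambda$ and $\Lambda\ge N+2$. Then there is a closed ball $\mathcal B$ around $\theta^*$ such that the points with some infinite orbit $\theta_{t+1}=F_{l_t}(\theta_t)$ inside $\mathcal B$ form a null set.
\end{lemma}
\begin{proof}
Let $\delta\triangleq\frac14\min\{\Lambda-\Lambda',2\}$. Choose $\mathcal B$ so that every $F_l-F_l'(\theta^*)$ is $\delta$-Lipschitz on it. Let $z=z_E+z_\perp$ be the difference of two points of $\mathcal B$, and suppose that $\norm{z_\perp}\le\norm{z_E}$. The difference $z^+$ of their images under one map $F_l$ satisfies
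\[
\norm{z_E^+}\ge(\Lambda-2\delta)\norm{z_E}\ge(N+1)\norm{z_E},\qquad
\norm{z_\perp^+}\le(\Lambda'+2\delta)\norm{z_E}\le\norm{z_E^+}.
\]
Fix a word $l_0\dots l_{t-1}$. The points whose orbit under this word stays in $\mathcal B$ form a compact set. By induction, this set meets each translate of $E$ in a set of diameter at most $(N+1)^{-t}\operatorname{diam}\mathcal B$. By Fubini's theorem, its measure is $O((N+1)^{-t})$. Sum over the at most $N^t$ words and let $t\to\infty$.
\end{proof}

\subsection{Global optimality for one sample}
\begin{lemma}\label{lem:global}
Assume \ref{ass:a}. Let $y$ and $q$ be as in \eqref{eq:label} and \eqref{eq:block}, with $q\ge2\tau\omega(a)$. Then the function
\[
\frac1{2m}\Big(\kappa\sum_iv_i\varrho(bu_i)-y\Big)^2+\tau\sum_i\big(\psi(u_i)+\psi(v_i)\big)
\]
of $u,v\in\rr^n$ is minimized at $u=v=a\ee_1$.
\end{lemma}
\begin{proof}
Define $z\ge0$ by $bz^2=|\sum_iv_i\varrho(bu_i)|$, so that $z^2\le\sum_i|u_iv_i|$. The function $\psi\circ\exp$ is convex, which gives $\psi(u_i)+\psi(v_i)\ge2\psi(\sqrt{|u_iv_i|})$. The function $\psi(\sqrt{\cdot})$ is increasing, vanishes at zero, and is concave because $\omega$ is non-increasing. It is therefore subadditive. As $y>0$, the objective is at least $f(z)\triangleq\frac1{2m}(\kappa bz^2-y)^2+2\tau\psi(z)$, and it equals $f(a)$ at the stated point. Finally, $\psi(z)-\psi(a)\ge a\omega(a)(z-a)$ gives
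\[
f(z)-f(a)=\frac{q(z^2-a^2)^2}{2a^2}-\tau\omega(a)(z^2-a^2)+2\tau\big(\psi(z)-\psi(a)\big)\ge\Big(\frac q2-\tau\omega(a)\Big)(z-a)^2.\qedhere
\]
\end{proof}

\section{Proof of the main results}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Fix $y$ as in Lemmas~\ref{lem:generic} and~\ref{lem:gap}. Take $\mu_0$ below all the exceptional values in Lemma~\ref{lem:generic}, and decrease it as needed. The constants in the statement are the smallest $c$ and the largest $C$ obtained below.

\medskip\noindent\emph{Proof of \ref{p:spec}.}
Lemma~\ref{lem:apriori} gives $B\succeq H\succeq c\mu^2I$ and $\norm S\le C$, so $\lambda_{\max}(G)\le C\mu^{-2}$. By \eqref{eq:JS}, a vector that changes only output weights has Rayleigh quotient $1$, so $\lambda_{\min}(G)\le1$.

For the lower bound, take a nonzero neuron $i$. Let $\hat u$ keep the entries of $u_i$ that are large in the sense of Lemma~\ref{lem:gap}, and be zero elsewhere. Then $\hat u-u_i=O(\mu)$. Let $\xi$ equal $(\hat u,-v_i)$ on neuron $i$ and zero on the others. By \eqref{eq:JS}, $J\xi=v_iA_i(\hat u-u_i)=O(\mu)$. Also $H=O(\mu^2)$ on the support of $\xi$. Hence $\xi^\top B\xi\le C\mu^2$. On the other hand, \eqref{eq:stat}--\eqref{eq:JS} give
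\[
\xi^\top S\xi=2\tau\ip{\psi'(u_i)}{\hat u}=2\tau v_i\psi'(v_i)-O(\mu)\ge c.
\]
This proves \ref{p:spec}. By \eqref{eq:eta} and Lemma~\ref{lem:apriori}, these pairs also satisfy
\begin{equation}\label{eq:etabounds}
c/\mu\le\eta\le C/\mu.
\end{equation}

\medskip\noindent\emph{Proof of \ref{p:noconv}.}
We first show that preimages of null sets under each $F_D$ are null. The map $F_D$ is continuous on $\rr^p$ and analytic on the connected set $\rr^p\setminus\{0\}$. By \eqref{eq:eta}, $\alpha$ is Lipschitz near $0$ and $\alpha(0)=\bar\alpha$. Since $\nabla\calL_D(0)=0$,
\[
\lim_{\theta\to0}F_D'(\theta)=I-\bar\alpha G(0)=(1-\bar\alpha)I-\bar\alpha\mu S(0)/\tau.
\]
This matrix is invertible for small $\mu$, uniformly over $\bar\alpha\in\mathcal I$. So the analytic function $\det F_D'$ is not identically zero, and $F_D$ is a local diffeomorphism outside a closed null set. The claim follows.

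For $\theta^*\ne0$, let $\calD(\theta^*)$ be the set of patterns that are compatible with $\theta^*$ and stationary there. It has at most $N\triangleq2^{mn}$ elements. Suppose that it is nonempty and that $M_g\le c_1/\mu$. By \ref{p:spec} and \eqref{eq:etabounds},
\[
\alpha(\theta^*)\lambda_{\max}(G)\ge\frac{\bar\alpha c}{\mu^2+c_1C}\ge N+3
\]
once $c_1$ and $\mu_0$ are small enough.

By Lemma~\ref{lem:generic}(ii) and \eqref{eq:JS}, $B(\theta^*)$ is the same for all $D\in\calD(\theta^*)$. Moreover, $B$ and $F_D'(\theta^*)$ split into a block for the nonzero neurons and a block for the zero neurons, and the first block of $F_D'(\theta^*)$ does not depend on $D$. On the second block, $B=(\tau/\mu)I$ and $G=I+O(\mu)$, so $F_D'(\theta^*)$ has norm at most $1$ there. The first block therefore has spectral radius $\Lambda\ge N+2$. Let $E$ be the sum of its eigenspaces of modulus $\Lambda$. Lemma~\ref{lem:escape} applies in the norm $\norm{\cdot}_B$. It gives a ball $\mathcal B(\theta^*)$ such that the points with an infinite orbit in this ball, using patterns from $\calD(\theta^*)$, form a null set $\mathcal W(\theta^*)$.

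By Lemma~\ref{lem:generic}(i), there are finitely many such $\theta^*$. Let $\mathcal W$ be the union of the sets $\mathcal W(\theta^*)$ and of their preimages under all finite compositions of the maps $F_D$. Then $\mathcal W$ is null.

Suppose that $\theta_t\to\theta^*\ne0$. By continuity, a pattern used infinitely often is compatible with $\theta^*$ and satisfies $F_D(\theta^*)=\theta^*$. Since $\alpha(\theta^*)>0$, it belongs to $\calD(\theta^*)$. Hence $\theta_t\in\mathcal W(\theta^*)$ for large $t$, and $\theta_0\in\mathcal W$.

\medskip\noindent\emph{Proof of \ref{p:floor}.}
The objective is continuous and coercive. Its set $\Theta$ of global minimizers is finite by Lemma~\ref{lem:generic}(i), and $0\notin\Theta$. If $\theta^*\in\Theta$ and $\nabla\calL_D(\theta^*)\ne0$, then $F_D(\theta^*)$ is an injective function of $\bar\alpha$. So for all but finitely many $\bar\alpha$, we have $F_D(\theta^*)\notin\Theta$ for all such $\theta^*$ and $D$.

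Fix such an $\bar\alpha$. By continuity, there are disjoint open neighborhoods $O(\theta^*)$ of the points of $\Theta$, with union $O$, that have the following properties.
\begin{itemize}
\item Every pattern compatible with a point of $O(\theta^*)$ is compatible with $\theta^*$.
\item If such a pattern is not in $\calD(\theta^*)$, then $F_D$ maps $O(\theta^*)$ outside $O$.
\item If $D\in\calD(\theta^*)$, then $O(\theta^*)\subseteq\mathcal B(\theta^*)$, and $F_D(O(\theta^*))$ meets none of the other neighborhoods.
\end{itemize}
An orbit that eventually stays in $O$ thus stays in a single $O(\theta^*)$ and uses only patterns from $\calD(\theta^*)$. It must start in $\mathcal W$. By coercivity, $\{\calL\le\min\calL+\epsilon_0\}\subseteq O$ for some $\epsilon_0>0$, which proves \ref{p:floor}.

\medskip\noindent\emph{Proof of \ref{p:stable}.}
If $M_g\ge C_1/\mu$, then \eqref{eq:etabounds} gives $\alpha\le\mu^2/(cC_1)$ at a regular minimizer $\theta^*$. For large $C_1$, \ref{p:spec} yields $\alpha\lambda_{\max}(G)\le1$. For every compatible $D$, the matrix $F_D'(\theta^*)$ then has spectrum in $[0,1)$, so it is a strict contraction in the common norm $\norm{\cdot}_B$. Only these patterns occur near $\theta^*$, so $\theta^*$ is attracting. Finally, $1-\alpha\lambda_{\min}(G)\ge1-1/\lambda_{\max}(G)\ge1-\mu^2/c$.
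\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Write $\theta=(\theta_\calA,\mu z)$. Stationarity of $\calL$ becomes
\[
\partial_k\hat R(\theta_\calA,\mu z)+\frac{\tau\theta_k}{\sqrt{\mu^2+\theta_k^2}}=0\ \ (k\in\calA),\qquad
\partial_k\hat R(\theta_\calA,\mu z)+\frac{\tau z_k}{\sqrt{1+z_k^2}}=0\ \ (k\notin\calA).
\]
By nondegeneracy, this system has a solution $(\bar\theta_\calA,\bar z)$ at $\mu=0$. The system is $\mathcal C^1$ near that solution, and its Jacobian in $(\theta_\calA,z)$ there is block triangular with invertible diagonal blocks. The implicit function theorem gives stationary points $\theta_\mu=\bar\theta+O(\mu)$. At $\theta_\mu$, the diagonal entries of $H$ are $\Theta(\mu^2)$ on $\calA$ and $\Theta(1/\mu)$ off $\calA$. By \eqref{eq:eta}, $\eta=\Theta(1/\mu)$, so $\alpha=\Theta(\mu^{1+\beta})$.

Let $Q_\mu$ be bounded symmetric matrices whose $\calA\calA$ blocks are uniformly positive definite. Taking a Schur complement shows that $Q_\mu+H\succeq cI$ for small $\mu$. With $Q_\mu=\nabla^2\hat R(\theta_\mu)$, this gives $\nabla^2\calL(\theta_\mu)\succeq cI$, so $\theta_\mu$ is a strict local minimizer.

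In case (i), we may also take $Q_\mu=J^\top J/m$, and so $B\succeq cI$. As $S$ is bounded, the spectrum of $G$ lies in $(0,C]$. For small $\mu$, the spectral radius of $I-\alpha G$ is then less than $1$.

In case (ii), take a unit vector $\xi\in\ker J(\bar\theta)$ supported on $\calA$. Then $J(\theta_\mu)\xi=O(\mu)$, so $\xi^\top B\xi=O(\mu^2)$, while $\xi^\top\nabla^2\calL\,\xi\ge c$. Together with $B\succeq c\mu^2I$ and the boundedness of $S$, this gives $\lambda_{\max}(G)=\Theta(\mu^{-2})$. Hence $\alpha\lambda_{\max}(G)=\Theta(\mu^{\beta-1})\to\infty$. The update is $\mathcal C^1$ near $\theta_\mu$ and its derivative has an eigenvalue below $-1$, so $\theta_\mu$ is unstable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the Chebyshev extremal points of $[3,K+1]$,
\[
\lambda_j\triangleq\frac{K+4}2-\frac{K-2}2\cos\frac{(j-1)\pi}T,\qquad j\in[m].
\]
By continuity of $\chi$, there are $a_j\in[a_0,R]$ with $1+\chi(a_j)=\lambda_j$. Put $b_j\triangleq a_0/a_j\le1$ and $x_j\triangleq b_j\ee_j$, and define $y_j$ by \eqref{eq:label} with $(a,b)=(a_j,b_j)$. Let $\theta^*$ have $u_j=a_j\ee_j$ and $v_j=a_j$ for $j\le m$, with all other neurons zero.

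We have $\Phi_j=\kappa\sum_iv_i\varrho(b_ju_{ij})$ and $\varrho(0)=\varrho'(0)=\varrho''(0)=0$. So the terms with $i\ne j$ contribute nothing to the first two derivatives at $\theta^*$. It follows that $\theta^*$ is stationary and that $B$ and $S$ are block diagonal. On each pair $(u_{jj},v_j)$ they are given by \eqref{eq:block}, with $q=\kappa^2a_0^2/m=2\tau_0\psi''(0)\ge2\tau\omega(a_j)$. With $\psi''$ and $\omega$ evaluated at $a_j$, the eigenvalues are
\begin{equation}\label{eq:eigs}
\begin{array}{l|ccc}
&(1,-1)&(1,1)&\text{other coordinates}\\\hline
\nabla^2\calL&\tau(\psi''+\omega)&2q+\tau(\psi''-\omega)&\tau\psi''(0)\\
B&\tau\psi''&2q+\tau\psi''&\tau\psi''(0)\\
\tilde B&\tau\omega&2q+\tau\omega&\tau\psi''(0)
\end{array}
\end{equation}
Thus $\nabla^2\calL(\theta^*)\succ0$, and the eigenvalues of $G$ are the $\lambda_j$ together with numbers in $[3/4,1]$. If $\tau=\tau_0$, the first row lies in $[\tau\omega(R),4\tau\psi''(0)]$. This proves (ii).

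Let $\ell_j$ be the Lagrange basis polynomials for the nodes $\lambda_j$. Put $L\triangleq\sum_j|\ell_j(0)|$ and $\pi_j\triangleq|\ell_j(0)|/L$. The sign of $\ell_j(0)$ is $(-1)^{j-1}$. This is also the value at $\lambda_j$ of $\mathsf T_T\big(\frac{K+4-2\lambda}{K-2}\big)$, where $\mathsf T_T$ is the Chebyshev polynomial of degree $T$. Interpolating this polynomial gives
\[
L=\mathsf T_T\Big(\frac{K+4}{K-2}\Big)=\frac{\rho^T+\rho^{-T}}2<\rho^{-T}.
\]
Every polynomial $P$ of degree at most $T$ with $P(0)=1$ satisfies $1=\sum_j\ell_j(0)P(\lambda_j)$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:cheb}
\sum_j\pi_jP(\lambda_j)^2\ge L^{-2}>\rho^{2T}.
\end{equation}

Let $\xi_j$ be the direction $(1,-1)$ in block $j$, scaled so that $\xi_j^\top\nabla^2\calL(\theta^*)\xi_j=1$. Put $\xi\triangleq\sum_j\sqrt{\pi_j}\,\xi_j$. We have $(B^{-1}\nabla\calL)(\theta^*+z)=Gz+O(\norm z^2)$. By induction on $t\le T$, the iterates \eqref{eq:class} therefore satisfy
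\[
\theta_t=\theta^*+rP_t(G)\xi+O(r^2),\qquad P_0=1,\qquad P_{t+1}(\lambda)=P_t(\lambda)-\lambda\sum_{l\le t}\alpha_{tl}P_l(\lambda).
\]
The error term is uniform over all coefficients bounded by $\alpha_{\max}$, so the coefficients may depend on $r$. Taylor's theorem gives, with the same uniformity,
\[
\calL(\theta_t)-\calL(\theta^*)=\frac{r^2}2\sum_j\pi_jP_t(\lambda_j)^2+O(r^3).
\]
Since $P_t(0)=1$ and $\deg P_t\le T$, (i) follows from the strict inequality in \eqref{eq:cheb}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:variants}]
If the coefficients are fixed in advance, then so is $P_T$. By \eqref{eq:cheb}, $|P_T(\lambda_j)|>\rho^T$ for some $j$. On the problem \eqref{eq:label}--\eqref{eq:block} with $m=n=1$ and $(a,b)=(a_j,b_j)$, the same expansion shows that the relative gap of the final iterate $\theta_T$ is at least $\rho^{2T}$. This is the sense in which the first variant holds.

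For $m$ outputs, let $v_i\in\rr^m$, and use the squared Euclidean loss, the identity activation and the targets $y_j\ee_j$. Let $\theta^*$ have $u_j=v_j=a_j\ee_j$ for $j\le m$. Output $k$ on sample $j$ is $\kappa b_j\sum_iv_{ik}u_{ij}$. For $k\ne j$, its residual and its derivatives in all the weights $u_{ll},v_{ll}$ vanish at $\theta^*$. So the blocks \eqref{eq:block} and the proof of (i) are unchanged. Dropping the loss terms with $k\ne j$ gives a lower bound on $\calL$ that is exact at $\theta^*$. This bound is a sum of $m$ functions of the disjoint groups of variables $(u_{ij},v_{ij})_{i\in[n]}$. By Lemma~\ref{lem:global}, $\theta^*$ minimizes each of them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Put $L\triangleq R/\mu$. Since $h$ is convex and $h(a)-|a|$ is bounded, $h'$ increases to $1$. Thus $\psi''(0)/\omega(R)=h''(0)L/h'(L)=O(L)$. Next, $\int_0^Lah''(a)\,da=Lh'(L)-h(L)\le L-h(L)$ is bounded, so the integral over $[L/2,L]$ tends to zero. By the definition of $K$, we have $h'(a)\le Kah''(a)$ on $[0,L]$. Integrating over $[L/2,L]$ gives $L/2-O(1)\le K\cdot o(1)$, so $K/L\to\infty$.
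\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
We show that $S\preceq\tau W$, block by block. For a nonzero neuron, \eqref{eq:stat} gives $w_i=Wu_i/v_i$, and \eqref{eq:balance} reads $\norm{u_i}_W^2=\omega(v_i)v_i^2$. Here $W$ is restricted to the input weights of the neuron. By the Cauchy-Schwarz inequality,
\[
-2\hat v_i\ip{w_i}{\hat u_i}\le2\frac{|\hat v_i|}{|v_i|}\norm{u_i}_W\norm{\hat u_i}_W
=2\sqrt{\omega(v_i)}\,|\hat v_i|\,\norm{\hat u_i}_W\le\omega(v_i)\hat v_i^2+\norm{\hat u_i}_W^2.
\]
By \eqref{eq:JS}, this is the required bound. For a zero neuron, $W=\psi''(0)I$, and the Hessian block $\tau\psi''(0)I+S_i$ is positive definite. The extreme eigenvalues of $S_i$ are opposite, so $S_i\preceq\tau\psi''(0)I$.

Since also $H\preceq\tau W$, we obtain $0\prec\nabla^2\calL_D\preceq\frac1mJ^\top J+2\tau W\preceq2\tilde B$. For $\alpha\in(0,1)$ and every compatible $D$, the derivative of the update at the minimizer is thus a strict contraction in the common norm $\norm{\cdot}_{\tilde B}$. Hence the minimizer is attracting. The last claim follows by dividing the first row of \eqref{eq:eigs} by the third and using $\psi''\le\omega\le q/(2\tau)$.
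\end{proof}

\end{document}
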